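# Exact Convergence of LoRA in Matrix Factorization: A Gradient Flow Analysis Beyond Rank One

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient flow (GF) for Low-Rank Adaptation (LoRA) of both factors of a pre-trained matrix factorization (MF). Xu et al. (2025) proved that, from the standard initialization of scale $\alpha$, GF brings the loss below a power of $\alpha$ in time $O(\log(1/\alpha))$. Their theorem needs a rank-one update, alignment of that update with the pre-trained weights, and a gap between the two layers. We prove that the loss converges to zero. We extend the guarantee to generic aligned updates of any rank, to unaligned rank-one updates, and to balanced layers, and we determine when and by which layer each component is learned. For aligned updates and full-rank weights, the loss reaches $O(\alpha^4)$ in logarithmic time, and the exponent four is optimal. Finally, if the zero-initialized factors are slightly perturbed, rank-$r$ adapters on $D$ layers converge to a best rank-$Dr$ approximation of every sufficiently small update.

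## 1 INTRODUCTION

Low-Rank Adaptation (Hu et al., 2022) is a standard way to specialize a large pre-trained network at low cost. Each weight matrix $W_\ell$ is frozen and replaced by $W_\ell+B_\ell A_\ell$, where the two factors have a small inner dimension $r$. Training starts from $B_\ell=0$ and a random $A_\ell$.

The resulting dynamics are only partly understood, especially when several adapters compete to explain the same change. Xu et al. (2025) analyzed this competition in two-layer MF. Their main result, Theorem 3.1 of that paper, has three hypotheses: the required update has rank one, it lies along singular vectors of the pre-trained weights, and the two corresponding singular values differ. It concludes that the loss is at most $2\alpha^{c_3}$ at a time of order $\log(1/\alpha)$, for some $c_3>0$. To treat higher rank, or to reach zero loss, they switch to a spectral initialization built from the target.

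**Contributions.** We show that the standard initialization achieves both goals.

1. Theorem 3.1 proves convergence to zero loss for updates with any number $k$ of separated components and distinct rates. Component $j$ is learned at time $\mu_j^{-1}\log(1/\alpha)+O(1)$, for an explicit $\mu_j$. Balanced layers are allowed, and $k$ can be as large as $2r$. For $k=1$, either the alignment hypothesis or the gap hypothesis can be dropped.
2. For aligned updates and full-rank weights, the loss decays exponentially to $O(\alpha^4)$ and is then $O(\alpha^4/(1+\alpha^2t)^2)$. Theorem 3.2 shows that it can stay at order $\alpha^4$ for a time of order $\alpha^{-2}$.
3. Theorem 4.1 treats any depth and any sufficiently small update, with no condition on its rank, singular vectors or gaps. It requires a random perturbation of $B_\ell(0)$, whose size affects the training time only logarithmically.

### 1.1 Related Work

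**Theory of LoRA.** The closest work is Xu et al. (2025). We take from it the model, the linearization at the origin, and the observation that the faster-growing adapter dominates. For a single adapted matrix, Zhang et al. (2025) prove subspace alignment from the standard initialization and convergence from a spectral one. Rushka and Klabjan (2026) obtain the best rank-$r$ approximation, also for one matrix and from a spectral initialization. Jang et al. (2024) and Kim et al. (2025) study the loss landscape, and Mu and Klabjan (2025) bound the gradient norm along training. Zeng and Lee (2024) show that adapters on $D$ linear layers can represent updates of rank $Dr$. Theorem 4.1 gives a regime in which training attains this bound.

**Small Initialization in MF.** Decoupled mode dynamics go back to Saxe et al. (2014). Incremental learning is studied by Gidel et al. (2019), Li et al. (2021), Jacot et al. (2021) and J. Jin et al. (2023). The principle that a small random initialization acts like a spectral one is due to Stöger and Soltanolkotabi (2021). Ye and Du (2021) prove exact convergence for ordinary asymmetric MF. Xiong et al. (2024) show that over-parameterization causes a slow final phase whose speed depends on the initialization scale. These results do not cover two adapters coupled through frozen weights.

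**Escaping Saddle Points.** Randomly initialized gradient descent avoids strict saddles (Lee et al., 2016), although successive escape times can grow geometrically (Du et al., 2017). In §4 we combine the two-trajectory volume argument of C. Jin et al. (2017) with the length bound of D'Acunto and Kurdyka (2021).

### 1.2 Notation

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $|\cdot|$ for the Euclidean norm of a vector or a tuple of matrices. For a symmetric operator, $M\preceq a$ means that all its eigenvalues are at most $a$. Positive constants $c,C$ may change from line to line. They may depend on the problem data and, in §3, on the normalized random draw. They never depend on time or on the initialization scale.

## 2 PRELIMINARIES

Let $W_1\in\mathbb R^{h\times n}$ and $W_2\in\mathbb R^{m\times h}$ be the pre-trained weights. We say they have *full rank* if $W_1$ is one-to-one and $W_2$ is onto. For a fine-tuning target $Y_{\rm ft}$, the required update is $\Delta=Y_{\rm ft}-W_2W_1$. With $\theta=(A_1,B_1,A_2,B_2)$, set $U=W_2+B_2A_2$ and $V=W_1+B_1A_1$. The objective is

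$$L(\theta)=\tfrac12\|E\|_F^2,\qquad E=\Delta-F,\qquad F=UV-W_2W_1. \tag{1}$$

**Training by Gradient Flow.** The equation $\dot\theta=-\nabla L$ reads

$$\dot A_1=B_1^\top U^\top E,\quad \dot B_1=U^\top EA_1^\top,\quad \dot A_2=B_2^\top EV^\top,\quad \dot B_2=EV^\top A_2^\top. \tag{2}$$

Solutions exist for all $t\ge0$, because $\dot L=-|\dot\theta|^2$ gives

$$|\theta(t)-\theta(\tau)|^2\le (t-\tau)L(\tau)\qquad(t\ge\tau). \tag{3}$$

**Standard Initialization.** We take $B_\ell(0)=0$ and $A_\ell(0)=\alpha\bar A_\ell$, where $\bar A_1,\bar A_2$ have independent standard Gaussian entries.

Fix a compact singular value decomposition $\Delta=\sum_{j=1}^k\sigma_ju_jv_j^\top$, and call its terms *modes*. The *rate* of mode $j$ is

$$\mu_j=\max(\mu_{1j},\mu_{2j}),\qquad \mu_{1j}=\sigma_j|W_2^\top u_j|,\qquad \mu_{2j}=\sigma_j|W_1v_j|.$$

Modes are numbered by decreasing rate. Layer $\ell$ is *active* for the modes in $I_\ell=\{j:\mu_{\ell j}=\mu_j\}$. A mode is *balanced* if both layers are active for it.

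Unit vectors $(v,g,u)$ form an *aligned triple* with values $w_1,w_2\ge0$ if

$$W_1v=w_1g,\quad W_1^\top g=w_1v,\quad W_2g=w_2u,\quad W_2^\top u=w_2g.$$

Mode $j$ is *aligned* if $(v_j,g_j,u_j)$ is such a triple for some $g_j$.

**Assumption 2.1 (separated modes).** There are orthogonal decompositions $\mathbb R^n=\bigoplus_{j=1}^{k+1}\mathcal V_j$, $\mathbb R^h=\bigoplus_{j=1}^{k+1}\mathcal H_j$ and $\mathbb R^m=\bigoplus_{j=1}^{k+1}\mathcal U_j$ in which $W_1,W_2$ are block diagonal, with $v_j\in\mathcal V_j$ and $u_j\in\mathcal U_j$ for $j\le k$.

Block $k+1$ may be trivial. For an aligned mode we take its three subspaces to be lines, and move the remainder into block $k+1$.

**Assumption 2.2 (non-degeneracy).**

- (a) $\mu_1>\dots>\mu_k>0$.
- (b) $u_j\in\operatorname{range}W_2$ for $j\in I_1$, and $v_j\in\operatorname{range}W_1^\top$ for $j\in I_2$.
- (c) Every balanced mode $i$ is aligned. If both of its values equal $w$, then $\sigma_j\le w^2+\sigma_i$ for all $j>i$.

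For $k=1$, Assumption 2.1 imposes nothing. Assumption 2.2 holds for every aligned mode of positive rate. This includes the setting of the main theorem of Xu et al., as well as the balanced case $\delta_w=1$ that they exclude. For full-rank weights it also holds for arbitrary $u_1,v_1$ with $|W_2^\top u_1|\ne|W_1v_1|$.

For general $k$ and positive rates, the standing assumptions of Xu et al. make all modes aligned, so Assumption 2.1 and (b) hold. Condition (a) then excludes finitely many hyperplanes of vectors $(\sigma_1,\dots,\sigma_k)$. Condition (c) is empty when no mode is balanced. Otherwise it holds, for example, if $\|\Delta\|$ is at most the singular values of $Y_{\rm ft}$ along the balanced modes.

### 2.1 Challenges Beyond Rank One

**A Chain of Saddle Points.** The flow spends a time of order $\log(1/\alpha)$ near each of $k$ saddles. A direct perturbation bound loses an uncontrolled power of $\alpha$ at each one. General saddle-avoidance theorems do not apply, because $\{B_1=B_2=0\}$ has measure zero.

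**Interaction Between Layers.** Both adapters can become large. The quartic term $B_2A_2B_1A_1$ then changes the curvature seen by later modes.

**Degenerate Minimizers.** Unused rank leaves directions in which the loss is only quartic, so a local Polyak–Łojasiewicz inequality can fail.

## 3 LEARNING DYNAMICS UNDER THE STANDARD INITIALIZATION

We state the main results first. We then describe the two parts of the proof: the incremental learning phase and the local convergence phase.

### 3.1 Main Theorem

**Notation.** Put $\lambda=\log(1/\alpha)$, $T_j=\lambda/\mu_j$ and $\rho_j(t)=\alpha e^{\mu_jt}$. By convention, $T_0=0$, $T_{k+1}=\infty$ and $\mu_{k+1}=\sigma_{k+1}=0$.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let $r\ge\max(|I_1|,|I_2|)$. For almost every $(\bar A_1,\bar A_2)$ there are $c,C,\alpha^*>0$ such that the following hold for $0<\alpha\le\alpha^*$.*

1. *Incremental learning: for all $t\ge0$,*
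$$\Big\|F(t)-\sum_{j:\,T_j\le t}\sigma_ju_jv_j^\top\Big\|_F\le C\sum_{j=1}^ke^{-c|t-T_j|}+C\alpha^c.$$
2. *Exact convergence: $\theta(t)$ converges to a point of zero loss, and for $t\ge T_k$,*
$$L(t)\le Ce^{-c(t-T_k)}+\frac{C}{\alpha^{-c}+t}.$$
3. *Layer selection: the limit of $B_\ell A_\ell$ is within $C\alpha^c$ of a block diagonal matrix whose $j$th block has rank one for $j\in I_\ell$ and is zero otherwise.*
4. *Explicit exponents: if all modes are aligned and the weights have full rank, then for $t\ge T_k$,*
$$L(t)\le Ce^{-c(t-T_k)}+\frac{C\alpha^4}{(1+\alpha^2t)^2}.$$

The proof is in Appendix B. Part 2 gives a bound of the form obtained by Xu et al. at $t=2T_k$, and shows that the error remaining at that time is transient. Part 4 allows every exponent $c_3<4$ at a time of order $\log(1/\alpha)$. The next result, proved in Appendix E, shows that neither the height $\alpha^4$ nor the time scale $\alpha^{-2}$ can be improved in general.

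**Theorem 3.2.** *Let the weights have full rank, and let $\Delta$ consist of one aligned, balanced mode. Suppose there is a second aligned triple orthogonal to the first. With probability at least $1/2$ over $(\bar A_1,\bar A_2)$, there is $c>0$ such that, for all sufficiently small $\alpha$,*
$$L(t)\ge c\alpha^4\qquad\text{for }0\le t\le c\alpha^{-2}.$$

**Interpretation of the Learning Times.** For fixed $\varepsilon\in(0,\sigma_k^2/2)$, the loss reaches $\varepsilon$ at time $T_k+O(1)$. A mode uses rank only in its active layers. For example, take $W_1=\operatorname{diag}(1,3)$, $W_2=\operatorname{diag}(2,1)$, $\Delta=I$ and $r=1$. Layer 2 learns the second coordinate at time $\lambda/3$, and layer 1 learns the first at time $\lambda/2$.

### 3.2 Proof Strategy of the Incremental Learning Phase

We compare $\theta$ with an exact solution $\hat\theta$ in which the modes do not interact.

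**The Reference Trajectory.** For $j\in I_1$, put $g_{1j}=W_2^\top u_j/|W_2^\top u_j|$ and $y_{1j}=\bar A_1v_j$. For $j\in I_2$, put $g_{2j}=W_1v_j/|W_1v_j|$ and $y_{2j}=\bar A_2g_{2j}$.

For each $\ell$, the $y_{\ell j}$ are at most $r$ independent standard Gaussian vectors in $\mathbb R^r$, so they are almost surely linearly independent. Gram–Schmidt, in increasing order of $j$, gives orthonormal vectors $x_{\ell j}$ with $\kappa_{\ell j}=\frac12\langle x_{\ell j},y_{\ell j}\rangle>0$. Set $x_{\ell j}=0$ for $j\notin I_\ell$.

Let $z_j=(a_{1j},b_{1j},a_{2j},b_{2j})$ follow GF for (1) with $r=1$, update $\sigma_ju_jv_j^\top$, and factors $A_\ell=a_{\ell j}^\top$, $B_\ell=b_{\ell j}$. An inactive layer starts at zero. Active layers start at

$$(a_{1j},b_{1j})=\alpha\kappa_{1j}(v_j,g_{1j}),\qquad (a_{2j},b_{2j})=\alpha\kappa_{2j}(g_{2j},u_j).$$

These vectors stay in block $j$, and an inactive layer stays at zero. Define

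$$\hat A_\ell=\sum_jx_{\ell j}a_{\ell j}^\top,\qquad \hat B_\ell=\sum_jb_{\ell j}x_{\ell j}^\top. \tag{4}$$

Then $\hat B_\ell\hat A_\ell=\sum_jb_{\ell j}a_{\ell j}^\top$ is block diagonal, so $\hat\theta$ solves (2).

**Lemma 3.1 (one mode).** *There is a compact set $\mathcal K_j$, independent of $\alpha$, of zero-loss points of the $j$th one-mode problem whose inactive layer is zero, such that for some $z_j^*\in\mathcal K_j$,*
$$|z_j(t)|\le C\rho_j(t)\quad(t\le T_j),\qquad |z_j(t)-z_j^*|\le Ce^{-c(t-T_j)}\quad(t\ge T_j).$$
*For a balanced mode, $z_j(t)$ and the points of $\mathcal K_j$ have the form $(s_1v_j,s_1g_j,s_2g_j,s_2u_j)$. Here $s_1,s_2\ge c$ on $\mathcal K_j$ and for $t\ge T_j$.*

Let $\theta^{[i]}$ be the point (4) with $z_j=z_j^*$ for $j\le i$ and $z_j=0$ for $j>i$. Put $\omega(t)=\sum_{j\le k}e^{-c|t-T_j|}$. Lemma 3.1 gives

$$|\hat\theta(t)-\theta^{[i]}|\le C\omega(t)\quad(T_i\le t\le T_{i+1}),\qquad \int_0^\infty\omega\le C. \tag{5}$$

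**Curvature at the Saddles.** Let $\theta_j$ collect the columns of $A_1,A_2$ and the rows of $B_1,B_2$ that belong to block $j$. Reflecting that block in all three spaces shows that $L$ is even in $\theta_j$. Hence

$$\dot\theta_j=N_j(\theta)\theta_j,\qquad N_j(\theta)=-\int_0^1\nabla^2_{jj}L(\theta_1,\dots,p\theta_j,\dots,\theta_{k+1})\,dp. \tag{6}$$

The operator $N_j$ is symmetric and polynomial in $\theta$.

Fix $j$, and write a perturbation of block $j$ as $\xi=(\tilde A_1,\tilde B_1,\tilde A_2,\tilde B_2)$. For $1\le i<j$, let $\mathcal X_i$ consist of the perturbations $\tilde A_\ell=x_{\ell i}\tilde a_\ell^\top$, $\tilde B_\ell=\tilde b_\ell x_{\ell i}^\top$. These subspaces are mutually orthogonal. Let $\mathcal X_0$ be the orthogonal complement of their sum.

**Lemma 3.2 (curvature).** *We have $N_j(0)\preceq\mu_j$. Let $\vartheta$ be a point of the form (4) with $z_i=0$ for $i\ge j$. Then $N_j(\vartheta)$ preserves $\mathcal X_0,\dots,\mathcal X_{j-1}$, and:*

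1. *It equals $N_j(0)$ on $\mathcal X_0$ and on every $\mathcal X_i$ with $z_i=0$.*
2. *If $z_i\in\mathcal K_i$, then on $\mathcal X_i$ it is $\preceq\mu_j-c$ for $j\le k$, and $\preceq0$ for $j=k+1$.*

Thus a mode grows more slowly along adapter directions that earlier modes already occupy. This is why Gram–Schmidt predicts the direction it will use.

**Proposition 3.1 (tracking).** *For every fixed $K>1/\mu_k$ and all sufficiently small $\alpha$,*
$$|\theta(t)-\hat\theta(t)|\le C\alpha^c,\qquad|\theta_{k+1}(t)|\le C\alpha\qquad(0\le t\le K\lambda).$$
*The constants may depend on $K$.*

Proposition 3.1 is proved in Appendix C, and the lemmas in Appendix D.

### 3.3 Proof Strategy of the Local Convergence Phase

By time $2T_k$, the flow is close to the global minimizer $\theta^{[k]}$. The Łojasiewicz inequality keeps it there and forces the loss to zero. The explicit exponents come from the following two inequalities, also proved in Appendix D.

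**Lemma 3.3.** *Suppose all modes are aligned and the weights have full rank. In a ball around $\theta^{[k]}$ whose radius is independent of $\alpha$,*
$$L\le C\big(|\nabla L|^2+|\theta_{k+1}|^4\big),\qquad L^{3/2}\le C|\nabla L|^2.$$

## 4 LEARNING DYNAMICS UNDER A PERTURBED INITIALIZATION

We now drop Assumptions 2.1 and 2.2 and allow any depth $D\ge2$. Let $U_\ell=W_\ell+B_\ell A_\ell$, and use (1) with $F=U_D\cdots U_1-W_D\cdots W_1$. Telescoping, as in Zeng and Lee (2024), gives

$$F=XZ=\sum_{\ell=1}^DX_\ell Z_\ell,\qquad X_\ell=U_D\cdots U_{\ell+1}B_\ell,\qquad Z_\ell=A_\ell W_{\ell-1}\cdots W_1. \tag{7}$$

Here $X$ places the $X_\ell$ side by side and $Z$ stacks the $Z_\ell$. Since $\operatorname{rank}F\le Dr$, the Eckart–Young theorem gives

$$L\ge L^*:=\tfrac12\sum_{i>Dr}\sigma_i(\Delta)^2,$$

where $\sigma_i(\Delta)$ is the $i$th largest singular value.

**Perturbed Initialization.** All entries are independent. Those of $A_\ell(0)$ are $\mathcal N(0,\alpha^2)$, and those of $B_\ell(0)$ are $\mathcal N(0,\beta^2)$.

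**Theorem 4.1.** *Suppose $W_D\cdots W_2$ is onto and $W_{D-1}\cdots W_1$ is one-to-one. There is $\varepsilon_0>0$, depending only on the weights and $r$, with the following property. For every $\Delta$ with $\|\Delta\|_F\le\varepsilon_0$ there is $C$ such that, for all $0<\beta\le\alpha\le1/2$, with probability at least $1-C\alpha^2$, GF converges to a global minimizer and*
$$L(t)-L^*\le\frac{C}{t-T}\qquad\text{for all }t>T:=C\log(1/\beta).$$

The proof is in Appendix F.

**Comparison with the Standard Initialization.** Taking $\beta=\alpha^{10}$, for example, keeps $T=O(\log(1/\alpha))$. The limiting loss is zero exactly when $\operatorname{rank}\Delta\le Dr$. Theorem 4.1 needs no structure in $\Delta$, but it restricts its size and does not identify individual learning times. For rank-one $\Delta$, convergence also holds with $\beta=0$; see Remark F.1.

## 5 CONCLUSION

In the setting of Xu et al., and for the wider class of updates in §2, standard LoRA converges to an exact solution. The initialization scale determines the learning times and the height of a temporary plateau. With a small perturbation of the initialization, LoRA attains its full expressive capacity on small updates at any depth.

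The results have three limitations. They concern GF, and their constants and thresholds are not explicit. Theorem 3.1 excludes equal rates. Convergence for arbitrary higher-rank updates from exactly $B_\ell(0)=0$ remains open.

# Supplementary Materials

## A Preliminary Lemmas

We repeatedly use Grönwall's inequality in the following form. If $M(t)$ is symmetric and $M(t)\preceq a(t)$, then the propagator of $\dot y=My$ from time $\tau$ to time $t\ge\tau$ has norm at most $\exp\int_\tau^ta$.

**Lemma A.1.** *Let $f\ge0$ be a polynomial and $\mathcal B$ a closed ball. There are $\varepsilon,c,C>0$ with the following property. If a GF trajectory of $f$ stays in $\mathcal B$ during $[t_1,t]$ and $f(t_1)\le\varepsilon$, then*
$$\int_{t_1}^t|\dot\theta|\le Cf(t_1)^c,\qquad f(t)\le\frac{f(t_1)}{1+cf(t_1)(t-t_1)}.$$

*Proof.* The inequality of Łojasiewicz (1963) states that near each zero of a real analytic function, $|\nabla f|\ge c|f|^p$ for some $p\in[1/2,1)$. By compactness, one such inequality holds on $\mathcal B\cap\{f\le\varepsilon\}$ for some $\varepsilon\le1$. There $-\frac{d}{dt}f^{1-p}\ge c|\dot\theta|$ and $\dot f\le-cf^2$. Integrate both inequalities. ∎

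**Lemma A.2 (D'Acunto and Kurdyka, 2021).** *A gradient trajectory of a polynomial that lies in a ball of radius $R$ has length at most $\Lambda R$, where $\Lambda$ depends only on the degree and the number of variables.*

The next fact is classical, going back to Baldi and Hornik (1989). We include a proof that needs no spectral assumptions.

**Lemma A.3.** *Let $f(X,Z)=\frac12\|\Delta-XZ\|_F^2$, with inner dimension $n_0$. At a critical point, either $XZ$ is a best approximation of $\Delta$ of rank at most $n_0$, or the Hessian has a negative eigenvalue.*

*Proof.* Put $E=\Delta-XZ$, so that $EZ^\top=0$ and $X^\top E=0$. Suppose the Hessian is positive semidefinite and $E\ne0$. Let $u,v$ be top singular vectors of $E$. In the direction $(up^\top,qv^\top)$, the Hessian form is

$$|Z^\top p|^2+|Xq|^2-2\|E\|\langle p,q\rangle.$$

If $Xq=0$ for some $q\ne0$, taking $p$ to be a small positive multiple of $q$ makes this negative. So $X$ is one-to-one. Likewise $Z$ is onto, and $XZ$ has rank $n_0$.

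Let $\phi>0$ be a singular value of $XZ$, with singular vectors $u',v'$. The choice $p=X^\top u'$, $q=Zv'$ gives $2\phi(\phi-\|E\|)\ge0$. The row spaces of $XZ$ and $E$ are orthogonal, as are their column spaces. Hence $XZ$ consists of $n_0$ leading singular components of $\Delta$. ∎

## B Proof of Theorem 3.1

Put $t_1=2T_k$. Proposition 3.1 and (5) give $|\theta(t_1)-\theta^{[k]}|\le C\alpha^c$, and therefore $L(t_1)\le C\alpha^c$.

Choose a closed ball $\mathcal B$, independent of $\alpha$, that contains every point within distance 2 of $\theta^{[k]}$. By Lemma A.1, the trajectory travels at most $C\alpha^c$ after $t_1$ while it remains in $\mathcal B$. For small $\alpha$ it therefore never leaves $\mathcal B$. It converges, and

$$L(t)\le C(\alpha^{-c}+t-t_1)^{-1}\qquad(t\ge t_1).$$

Combining the length bound with Proposition 3.1 and (5), we get

$$|\theta(t)-\theta^{[i]}|\le C\omega(t)+C\alpha^c\qquad(T_i\le t<T_{i+1},\ 0\le i\le k). \tag{8}$$

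Part 1 follows because $F(\theta^{[i]})=\sum_{j\le i}\sigma_ju_jv_j^\top$. Part 2 follows from (8) for $t\le t_1$ and from the loss bound above for $t\ge t_1$, since $t_1=o(\alpha^{-c})$. Part 3 follows by letting $t\to\infty$ in (8) and using (4).

For Part 4, (8) shows that Lemma 3.3 applies at all times $t\ge T_k+C$. Its first inequality and Proposition 3.1 give $\dot L\le-cL+C\alpha^4$ up to time $K\lambda$, with $c$ independent of $K$. Hence

$$L(t)\le Ce^{-c(t-T_k)}+C\alpha^4\qquad(T_k\le t\le K\lambda).$$

Fix $K$ so large that $L(K\lambda)\le C\alpha^4$. Afterwards the second inequality gives $\dot L\le-cL^{3/2}$, so $L(t)\le C(\alpha^{-2}+t-K\lambda)^{-2}$. Since $K\lambda=o(\alpha^{-2})$, Part 4 follows. ∎

## C Proof of Proposition 3.1

Let $\zeta=\theta-\hat\theta$ and $J(t)=\int_0^t|\zeta|$. Let $t^*\le K\lambda$ be the largest time up to which $|\zeta|\le1$ and $J\le1$. All times below are at most $t^*$. Both trajectories then lie in a fixed ball, on which $N_j$ and $\nabla^2L$ are Lipschitz. Moreover $\int(\omega+|\zeta|)\le C$.

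**Step 1: Size of an unlearned block.** Lemma 3.2 gives $N_j(\theta^{[i]})\preceq\mu_j$ for $i<j$. By (5), it follows that $N_j(\theta(t))\preceq\mu_j+C(\omega+|\zeta|)$ for $t\le T_j$. Since $|\theta_j(0)|\le C\alpha$, equation (6) yields

$$|\theta_j(t)|\le C\rho_j(t)\qquad(t\le T_j,\ j\le k+1). \tag{9}$$

In particular, $|\zeta_{k+1}|=|\theta_{k+1}|\le C\alpha$.

**Step 2: Error in an unlearned block.** Let

$$M_j(t)=N_j(\hat\theta_1(t),\dots,\hat\theta_{j-1}(t),0,\dots,0),$$

and let $\Psi_j$ be its propagator. As in Step 1, $M_j\preceq\mu_j+C\omega$ on $[0,T_j]$. Thus

$$\|\Psi_j(t,\tau)\|\le C\rho_j(t)/\rho_j(\tau)\qquad(\tau\le t\le T_j,\ j\le k+1). \tag{10}$$

Now let $j\le k$ and $t\le T_j$. For $i\ge j$ we have $|\hat\theta_i|\le C\rho_i\le C\rho_j$, so $\|N_j(\hat\theta)-M_j\|\le C\rho_j$. Together with (9), this gives

$$\dot\zeta_j=N_j(\hat\theta)\zeta_j+\big(N_j(\theta)-N_j(\hat\theta)\big)\theta_j=M_j\zeta_j+O(\rho_j|\zeta|). \tag{11}$$

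We estimate the homogeneous solution on each invariant subspace from Lemma 3.2.

On $\mathcal X_i$ with $1\le i<j$, we have $M_j\preceq\mu_j-c+C\omega$ for $t\ge T_{j-1}$.

On $\mathcal X_0$, we have $M_j=N_j(0)$. By (15) below, its eigenspace for $\mu_j$ in $\mathcal X_0$ consists of the perturbations

$$(x_1v_j^\top,\ g_{1j}x_1^\top,\ x_2g_{2j}^\top,\ u_jx_2^\top),$$

where $x_\ell\perp x_{\ell i}$ for $i<j$ and the entries of an inactive layer are zero. In the projection of $\theta_j(0)$ onto this space, $x_\ell$ is $\alpha/2$ times the component of $y_{\ell j}$ orthogonal to the earlier $x_{\ell i}$. That is, $x_\ell=\alpha\kappa_{\ell j}x_{\ell j}$, so the projection is exactly $\hat\theta_j(0)$. The $\mathcal X_0$-component of $\zeta_j(0)$ therefore grows at rate at most $\mu_j-c$.

Taking $c\le\mu_j$, we conclude that

$$|\Psi_j(t,0)\zeta_j(0)|\le C\rho_j(t)e^{-c\max(t-T_{j-1},0)}\le Ce^{-c(T_j-T_{j-1})}\le C\alpha^\gamma$$

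for some $\gamma\in(0,1]$. The last step uses Assumption 2.2(a). Variation of constants in (11), with (10), now gives

$$|\zeta_j(t)|\le C\alpha^\gamma+C\rho_j(t)J(t)\qquad(t\le T_j). \tag{12}$$

**Step 3: Error in the learned blocks.** Let $T_i\le t\le T_{i+1}$, and split $\zeta=(\zeta_{\le i},\zeta_{>i})$. On the subspace $\{\theta_{>i}=0\}$, the matrix $F$ is supported on the first $i$ row and column blocks. Thus $L\ge\frac12\sum_{j>i}\sigma_j^2$ there, with equality at $\theta^{[i]}$. The corresponding principal block of $\nabla^2L(\theta^{[i]})$ is therefore positive semidefinite.

We have $\dot\zeta=-\bar H\zeta$, where $\bar H=\int_0^1\nabla^2L(\hat\theta+p\zeta)\,dp$ is within $C(\omega+|\zeta|)$ of $\nabla^2L(\theta^{[i]})$. Grönwall's inequality gives

$$|\zeta_{\le i}(t)|\le C|\zeta(T_i)|+C\int_{T_i}^t|\zeta_{>i}|.$$

**Step 4: Closing the estimate.** For $i<k$, (12) and Step 1 give $|\zeta_{>i}|\le C\alpha^\gamma+C\rho_{i+1}J$. Since $J$ is nondecreasing, $\int_{T_i}^t\rho_{i+1}J\le C\rho_{i+1}(t)J(t)$. For $i=k$, we have $|\zeta_{>k}|\le C\alpha$. In either case,

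$$\dot J(t)=|\zeta(t)|\le C\big(|\zeta(T_i)|+\lambda\alpha^\gamma+\rho_{i+1}(t)J(t)\big).$$

The integral of $\rho_{i+1}$ over the times in question is bounded. Hence

$$J(t)+|\zeta(t)|\le C\big(J(T_i)+\lambda|\zeta(T_i)|+\lambda^2\alpha^\gamma\big).$$

Starting from $|\zeta(0)|\le C\alpha$, induction on $i$ gives $J+|\zeta|\le C\lambda^{k+2}\alpha^\gamma$ on $[0,t^*]$. For small $\alpha$ this is below $\alpha^{\gamma/2}<1$. Therefore $t^*=K\lambda$, and both claims follow. ∎

## D Proofs of the Lemmas in §3

### D.1 Proof of Lemma 3.1

Drop the index $j$, and let $E$ be the residual of the one-mode problem. We first show that

$$|z|\le C,\qquad c|z|\|E\|_F\le|\dot z|\le C|z|\|E\|_F. \tag{13}$$

The last inequality follows from (2) once $z$ is bounded.

Suppose only layer 1 is active. Then $a_1=sv$ and $E=ev^\top$, where

$$e=\sigma u-sW_2b_1,\qquad \dot s=\langle W_2b_1,e\rangle,\qquad\dot b_1=sW_2^\top e.$$

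These equations preserve $s^2=|b_1|^2$ and $b_1\in\operatorname{range}W_2^\top$. By Assumption 2.2(b), $e\in\operatorname{range}W_2$. Let $w$ be the least positive singular value of $W_2$. Then $ws^2\le|sW_2b_1|\le\sigma+|e(0)|$ and $|\dot b_1|\ge w|s||e|$, which proves (13). If only layer 2 is active, transpose the problem.

For a balanced mode with common value $w>0$, the solution has the form stated in the lemma. With $\mathsf U=w+s_2^2$, $\mathsf V=w+s_1^2$ and $e=w^2+\sigma-\mathsf U\mathsf V$, the equations are

$$\dot s_1=s_1\mathsf Ue,\qquad\dot s_2=s_2\mathsf Ve,\qquad\dot e=-2(s_1^2\mathsf U^2+s_2^2\mathsf V^2)e. \tag{14}$$

For small $\alpha$, $e$ starts positive and stays positive. Thus $s_1,s_2$ increase, $w(s_1^2+s_2^2)\le\sigma$, and (13) holds.

In every case, $\dot z=Hz+O(|z|^3)$, where $H$ is the negative Hessian at the origin. We have $H\preceq\mu$ and $Hz(0)=\mu z(0)$. As long as $|z(t)|\le2e^{\mu t}|z(0)|$, variation of constants gives

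$$|z(t)-e^{\mu t}z(0)|\le C\rho(t)^3.$$

By continuity, both bounds hold until the time $t_0$ at which $\rho$ reaches a sufficiently small constant $\rho_0$. At that time the loss is

$$\tfrac12\sigma^2-\tfrac12\langle z,Hz\rangle+O(|z|^4)\le\tfrac12\sigma^2-c\rho_0^2.$$

In the balanced case we also have $s_1(t_0),s_2(t_0)\ge c$.

The loss is nonincreasing, so $|z|\ge c$ after $t_0$. By (13), $\frac d{dt}\|E\|_F^2=-2|\dot z|^2\le-c\|E\|_F^2$, and hence $|\dot z|\le Ce^{-c(t-t_0)}$. Since $T-t_0$ is a constant, both estimates of the lemma follow.

Finally, let $\mathcal K$ be the set of zero-loss points with $|z|\le C$ and zero inactive layer. In the balanced case, restrict it to points of the stated form with $s_1,s_2\ge c$. ∎

### D.2 Proof of Lemma 3.2

Since $\vartheta_j=0$, we have $N_j(\vartheta)=-\nabla^2_{jj}L(\vartheta)$. Evaluate $U,V,E$ at $\vartheta$, where they are block diagonal. Given $\xi$, put $\tilde a_{\ell i}=\tilde A_\ell^\top x_{\ell i}$ and $\tilde b_{\ell i}=\tilde B_\ell x_{\ell i}$.

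The part of $F(\vartheta+\xi)$ that is linear in $\xi$ occupies the blocks $(i,j)$ and $(j,i)$ with $i<j$. There it equals

$$P_i=Ub_{1i}\tilde a_{1i}^\top+b_{2i}\tilde a_{2i}^\top W_1,\qquad Q_i=W_2\tilde b_{1i}a_{1i}^\top+\tilde b_{2i}a_{2i}^\top V.$$

The quadratic part equals $\langle\tilde a_{2i},\tilde b_{1i}\rangle b_{2i}a_{1i}^\top$ in block $(i,i)$. In block $(j,j)$ it equals

$$S=W_2\tilde B_1\tilde A_1+\tilde B_2\tilde A_2W_1+\sum_{i<j}\langle a_{2i},b_{1i}\rangle\tilde b_{2i}\tilde a_{1i}^\top.$$

Only the diagonal blocks pair with $E$. Therefore $\langle\xi,N_j(\vartheta)\xi\rangle=\langle\xi,N_j(0)\xi\rangle+\sum_{i<j}q_i$, where

$$\langle\xi,N_j(0)\xi\rangle=2\sigma_ju_j^\top(W_2\tilde B_1\tilde A_1+\tilde B_2\tilde A_2W_1)v_j, \tag{15}$$

$$\begin{aligned}q_i={}&2\sigma_j\langle a_{2i},b_{1i}\rangle\langle u_j,\tilde b_{2i}\rangle\langle v_j,\tilde a_{1i}\rangle+2(b_{2i}^\top Ea_{1i})\langle\tilde a_{2i},\tilde b_{1i}\rangle\\&-\|P_i\|_F^2-\|Q_i\|_F^2.\end{aligned} \tag{16}$$

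For $j=k+1$, the terms containing $\sigma_j$ are absent.

The form (15) has eigenvalues in $\{0,\pm\mu_{1j},\pm\mu_{2j}\}$ and splits over $\mathcal X_0,\dots,\mathcal X_{j-1}$. The form $q_i$ involves only the $\mathcal X_i$-component, and it vanishes if $z_i=0$. This proves everything except item 2.

Let $z_i\in\mathcal K_i$. The second term of (16) then vanishes, which settles the case $j=k+1$. For $j\le k$, compactness reduces the claim to

$$G:=\mu_j|\xi|^2-\langle\xi,N_j(\vartheta)\xi\rangle>0\qquad(0\ne\xi\in\mathcal X_i).$$

**Mode $i$ has one active layer.** The first term of (16) also vanishes, so $G\ge0$. Equality would require $P_i=Q_i=0$ and $N_j(0)\xi=\mu_j\xi$.

If layer 1 is the active one, such an eigenvector has $\tilde a_{1i}\ne0$. Also $W_2b_{1i}\ne0$, because $W_2b_{1i}a_{1i}^\top=\sigma_iu_iv_i^\top$. Thus $P_i=W_2b_{1i}\tilde a_{1i}^\top\ne0$. If layer 2 is the active one, the same reasoning gives $Q_i=\tilde b_{2i}a_{2i}^\top W_1\ne0$.

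**Mode $i$ is balanced.** Use $s_1,s_2,\mathsf U,\mathsf V$ as in (14) for mode $i$. Write $\sigma=\sigma_j$ and $\bar w=\mu_j/\sigma_j$. Assumption 2.2(c) says that $\sigma\le\mathsf U\mathsf V$. Put

$$a=\langle v_j,\tilde a_{1i}\rangle,\quad b=\langle u_j,\tilde b_{2i}\rangle,\quad a'=\frac{\langle W_1v_j,\tilde a_{2i}\rangle}{\bar w},\quad b'=\frac{\langle W_2^\top u_j,\tilde b_{1i}\rangle}{\bar w},$$

and let $x=s_1a$ and $y=s_2b$. If $a,b,a',b'$ all vanish, then $G\ge\mu_j|\xi|^2>0$. Suppose they do not.

We have $|\xi|^2\ge a^2+b^2+a'^2+b'^2$. Keeping only the entries $u_i^\top P_iv_j$ and $u_j^\top Q_iv_i$, we obtain

$$G\ge\sigma\bar w\big[(b-a')^2+(a-b')^2\big]+(\mathsf Ux+\bar ws_2a')^2+(\mathsf Vy+\bar ws_1b')^2-2\sigma xy.$$

If $xy\le0$, every term is nonnegative. They can all vanish only if $a'=b$, $b'=a$, $xy=0$ and $\mathsf Ux+\bar wy=0$. This would force all four scalars to vanish, so $G>0$.

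If $xy>0$, the Cauchy–Schwarz inequality gives

$$\sigma\bar w(b-a')^2+(\mathsf Ux+\bar ws_2a')^2\ge\frac{\sigma(\mathsf Ux+\bar wy)^2}{\sigma+\bar ws_2^2}\ge\sigma\,\frac{\mathsf Ux^2+2\bar wxy}{\mathsf V+\bar w}.$$

The last step uses $\sigma+\bar ws_2^2\le\mathsf U(\mathsf V+\bar w)$. Symmetrically, the other two squares sum to at least $\sigma(\mathsf Vy^2+2\bar wxy)/(\mathsf U+\bar w)$.

Let $p=\mathsf U/(\mathsf U+\bar w)$ and $q=\mathsf V/(\mathsf V+\bar w)$, both in $(0,1)$. The AM–GM inequality and $\sqrt{pq}\ge pq$ give

$$G\ge2\sigma xy\big(\sqrt{pq}+1-p-q\big)\ge2\sigma xy(1-p)(1-q)>0.\qquad∎$$

### D.3 Proof of Lemma 3.3

At $\theta^{[k]}$, the $j$th blocks of $U$ and $V$, for $j\le k$, are bounded scalars whose product is at least $\sigma_j$. The last blocks are those of $W_2$ and $W_1$. Thus, on a ball of fixed radius, $U$ is onto and $V$ is one-to-one, with singular values bounded below.

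By (2), the matrices $EA_1^\top$, $B_2^\top E$, $B_1^\top U^\top E$ and $EV^\top A_2^\top$ are all $O(|\nabla L|)$. Consider the factorization (7), in which $X=[UB_1,\ B_2]$ and $Z$ stacks $A_1$ and $A_2W_1=A_2V-A_2B_1A_1$. It follows that

$$\|EZ^\top\|+\|X^\top E\|\le C|\nabla L|.$$

Let $P$ and $Q$ be the orthogonal projectors onto the column and row spaces of $\Delta$. The identities $E\Delta^\top=EZ^\top X^\top+EE^\top$ and $\Delta^\top E=Z^\top X^\top E+E^\top E$ give

$$\|EQ\|+\|PE\|\le C\big(|\nabla L|+\|E\|^2\big).$$

The remaining part $(I-P)E(I-Q)$ is minus the last diagonal block of $F$, which is $O(|\theta_{k+1}|^2)$. Hence

$$\|E\|\le C\big(|\nabla L|+\|E\|^2+|\theta_{k+1}|^2\big).$$

Next, $EE^\top E=(EQ)\Delta^\top(PE)-(EZ^\top)(X^\top E)$, so

$$\|E\|^3\le C\big(|\nabla L|^2+\|E\|^4\big).$$

On a small enough ball, the higher powers of $\|E\|$ can be absorbed into the left-hand sides. This gives both inequalities. ∎

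## E Proof of Theorem 3.2

Write $(v,g,u)$ for the triple of the mode and $w$ for its common value. Let $(v',g',u')$ be the second triple. Its values $w_1',w_2'$ are positive because the weights have full rank. By Theorem 3.1, we can fix $t_1=K\lambda\ge T_1+1$ with $L(t_1)\le C\alpha^4$.

**Linearization.** Here $k+1=2$. Let $\xi(t)=\Psi_2(t,0)\theta_2(0)$, in the notation of Appendix C. Proposition 3.1 and (6) give $\dot\theta_2=M_2\theta_2+O(\alpha^{1+c})$. By (10), $|\xi|\le C\alpha$ and $|\theta_2-\xi|=o(\alpha)$ on $[0,t_1]$.

On $\mathcal X_0$ we have $M_2=0$, so the $B$-entries of that component of $\xi$ stay zero. On $\mathcal X_1$, consider the coordinates

$$\xi_1=-\langle v',\tilde a_{11}\rangle,\quad\xi_2=\langle g',\tilde a_{21}\rangle,\quad\xi_3=\langle g',\tilde b_{11}\rangle,\quad\xi_4=-\langle u',\tilde b_{21}\rangle.$$

Because the second triple is aligned, these coordinates decouple from the others in (16). Using (14), set

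$$(p_1,p_2,p_3,p_4)=(\mathsf Us_1,\ w_1's_2,\ w_2's_1,\ \mathsf Vs_2),\qquad\nu=es_1s_2.$$

Put $\eta=p_2\xi_2-p_1\xi_1$ and $\eta'=p_3\xi_3-p_4\xi_4$. The form (16) on these coordinates is $2\nu\xi_2\xi_3-\eta^2-\eta'^2$, so

$$\dot\xi_1=p_1\eta,\qquad\dot\xi_2=-p_2\eta+\nu\xi_3,\qquad\dot\xi_3=-p_3\eta'+\nu\xi_2,\qquad\dot\xi_4=p_4\eta'.$$

All off-diagonal coefficients are nonnegative. The system therefore preserves the nonnegative orthant.

**Lower bounds on the coordinates.** Initially $\xi_3=\xi_4=0$, while

$$\xi_1(0)=-\alpha\langle x_{11},\bar A_1v'\rangle,\qquad\xi_2(0)=\alpha\langle x_{21},\bar A_2g'\rangle.$$

The unit vectors $x_{11}$ and $x_{21}$ depend only on $\bar A_1v$ and $\bar A_2g$. Thus $\xi_1(0)$ and $\xi_2(0)$ are independent centered Gaussians, and they have the same sign with probability $1/2$. Work on this event. Negating the second triple if necessary, assume both are positive.

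Lemma 3.1 gives $\int_0^{T_1+1}(s_1^2+s_2^2)\le C$. From $\dot\xi_2\ge-p_2^2\xi_2$ and (14), we get $\xi_2\ge c\alpha$ and $e\ge c$ up to time $T_1+1$. In particular, $\nu$ and all the $p_i$ are at least $c$ on $[T_1,T_1+1]$.

The $p_i$ increase with time, so

$$\frac d{dt}(p_2\xi_1+p_1\xi_2)\ge0,\qquad\frac d{dt}(p_4\xi_3+p_3\xi_4)\ge p_4\nu\xi_2\ge0.$$

Both sums in parentheses are therefore at least $c\alpha$ at time $t_1$.

**The residual at $t_1$.** The expressions for $P_1$ and $Q_1$ in Appendix D.2 give $u^\top Fv'=\eta+o(\alpha)$ and $u'^\top Fv=\eta'+o(\alpha)$. The corresponding entries of $\Delta$ vanish, and $L(t_1)\le C\alpha^4$. Hence $\eta,\eta'=o(\alpha)$, that is,

$$\xi_2=\frac{p_1}{p_2}\xi_1+o(\alpha),\qquad\xi_3=\frac{p_4}{p_3}\xi_4+o(\alpha).$$

The lower bounds on the two sums now imply $\xi_1,\xi_4\ge c\alpha$. The expression for $S$ in Appendix D.2 gives

$$\begin{aligned}u'^\top Fv'&=-w_2'\xi_1\xi_3-w_1'\xi_2\xi_4+s_1s_2\xi_1\xi_4+o(\alpha^2)\\&=-\Big(w\frac{s_1}{s_2}+w\frac{s_2}{s_1}+s_1s_2\Big)\xi_1\xi_4+o(\alpha^2).\end{aligned}$$

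Since $u'^\top\Delta v'=0$, we obtain $|u'^\top E(t_1)v'|\ge c\alpha^2$.

**Persistence.** Let $0<\varepsilon\le1$. By (3), $|\theta(t)-\theta(t_1)|\le C\sqrt\varepsilon\,\alpha$ for $t_1\le t\le\varepsilon\alpha^{-2}$. On bounded sets, the polynomial $u'^\top Fv'$ has gradient $O(|\theta_2|)$, which is $O(\alpha)$ here. It therefore changes by at most $C\sqrt\varepsilon\,\alpha^2$.

For a small fixed $\varepsilon$, this gives $L(t)\ge c\alpha^4$ on $[t_1,\varepsilon\alpha^{-2}]$. Monotonicity of $L$ covers the earlier times. ∎

## F Proof of Theorem 4.1

Let $d$ be the number of trainable parameters, and let $\Gamma(\theta)=(X,Z)$ be the polynomial map in (7). Then $L=f\circ\Gamma$, with $f$ as in Lemma A.3.

We have $\Gamma(0)=0$. The derivative $\Gamma'(0)$ sends $B_\ell$ to $W_D\cdots W_{\ell+1}B_\ell$ and $A_\ell$ to $A_\ell W_{\ell-1}\cdots W_1$. By hypothesis it is onto. Hence there is $R_0\le1$ such that, for $|\theta|\le R_0$, the map $\Gamma'(\theta)$ is onto and

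$$|\nabla f(\Gamma(\theta))|\le C|\nabla L(\theta)|. \tag{17}$$

**Step 1: The flow stays near the origin.** Constants in this step do not depend on $\Delta$. We first show that

$$|\langle E,F\rangle|\le C\|F\|_F^{1/2}|\nabla f|. \tag{18}$$

Assume $F\ne0$. Let $\Pi$ be the spectral projector of $X^\top X$ for the eigenvalues that are at most $\|F\|_F$. Then $\|X\Pi\|_F^2\le Dr\|F\|_F$. Also

$$\|F\|_F^2=\operatorname{tr}(Z^\top X^\top XZ)\ge\|F\|_F\,\|(I-\Pi)Z\|_F^2.$$

Now (18) follows from $\langle E,F\rangle=\langle EZ^\top,X\Pi\rangle+\langle X^\top E,(I-\Pi)Z\rangle$.

Let $R\le R_0$, and suppose $\|\Delta\|_F\le R^4$ and $|\theta(0)|\le R^2$. Since the loss is nonincreasing,

$$\|F(t)\|_F\le2\|\Delta\|_F+\|F(0)\|_F\le CR^4.$$

We also have $\Gamma'(\theta)\theta=\Gamma(\theta)+O(|\theta|^2)$. As long as $|\theta|\le R$, (17) and (18) therefore give

$$\tfrac12\tfrac d{dt}|\theta|^2=-\langle\nabla f,\Gamma'(\theta)\theta\rangle\le2\langle E,F\rangle+CR^2|\nabla f|\le CR^2|\dot\theta|.$$

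The polynomial $L$ has degree at most $4D$. By Lemma A.2, $|\theta(t)|^2\le R^4+C\Lambda R^3$ until the first exit from $\mathcal B=\{|\theta|\le R\}$.

Fix $R$ so small that this bound is below $R^2/4$, and put $\varepsilon_0=R^4$. Then the trajectory never leaves $\mathcal B$, and its total length is at most $\Lambda R$. By Markov's inequality, $|\theta(0)|\le R^2$ with probability at least $1-C\alpha^2$.

**Step 2: Points that move little have small volume.** Let $\varepsilon$ be given by Lemma A.1 for $L-L^*$ on $\mathcal B$, and put $\mathcal C=\mathcal B\cap\{L\ge L^*+\varepsilon\}$. We claim that each $z\in\mathcal C$ is the center of a ball with the following property: the points whose trajectories stay in that ball for time $\tau$ have volume at most $C_ze^{-c_z\tau}$.

If $\nabla L(z)\ne0$, choose a ball on which $|\nabla L|$ is bounded below. Every trajectory leaves it within a bounded time.

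If $\nabla L(z)=0$, then (17) shows that $\Gamma(z)$ is critical for $f$. Thus $H=\nabla^2L(z)$ equals $\Gamma'(z)^\top\nabla^2f\,\Gamma'(z)$. By Lemma A.3 and surjectivity of $\Gamma'(z)$, it has a negative eigenvalue. Let $\Pi$ now project onto its negative eigenspace, on which $H\preceq-\gamma$ for some $\gamma>0$. Choose a ball on which $\|\nabla^2L-H\|\le\gamma/4$.

Let $y$ be the difference of two trajectories in this ball, and put $Q=|\Pi y|^2-|(I-\Pi)y|^2$. Then

$$\dot Q\ge2\gamma|\Pi y|^2-\tfrac\gamma2|y|^2=\gamma|\Pi y|^2+\tfrac\gamma2Q\ge\tfrac{3\gamma}2Q.$$

If $y(0)\in\operatorname{range}\Pi$, it follows that $|y(\tau)|\ge e^{\gamma\tau/2}|y(0)|$. So every line parallel to a fixed negative eigenvector meets the set in question in a set of diameter $O(e^{-\gamma\tau/2})$. Fubini's theorem proves the claim.

Cover $\mathcal C$ by finitely many of these balls with their radii halved, and let $\varrho$ be the least halved radius. Let $\mathcal S_\tau$ be the set of points of $\mathcal C$ whose trajectories have length at most $\varrho$ during $[0,\tau]$. Each such trajectory stays in one of the original balls. Hence

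$$\operatorname{vol}\mathcal S_\tau\le Ce^{-c_0\tau}\qquad\text{for some }c_0>0.$$

**Step 3: The flow leaves $\mathcal C$ quickly.** The density of $\theta(0)$ is at most $\beta^{-d}$. Let $C_0$ bound $|\operatorname{tr}\nabla^2L|$ on $\mathcal B$. By Step 1 and Liouville's formula, the time-$t$ flow map has Jacobian determinant at least $e^{-C_0t}$ on $\{|\theta|\le R^2\}$. Therefore

$$\Pr\big(|\theta(0)|\le R^2,\ \theta(t)\in\mathcal S_\tau\big)\le C\beta^{-d}e^{C_0t-c_0\tau}.$$

Define deterministic times by

$$t_0=0,\qquad t_{i+1}=t_i+\tau_i,\qquad\tau_i=\frac{C_0t_i+(d+2)\log(1/\beta)}{c_0}.$$

Fix an integer $M>\Lambda R/\varrho$, so that $t_M\le C\log(1/\beta)$. With probability at least $1-C\alpha^2$, we have $|\theta(0)|\le R^2$ and $\theta(t_i)\notin\mathcal S_{\tau_i}$ for all $i<M$.

On this event, the points $\theta(t_0),\dots,\theta(t_{M-1})$ cannot all lie in $\mathcal C$. Otherwise the trajectory would have length greater than $M\varrho>\Lambda R$. Thus $L(t_M)<L^*+\varepsilon$. Lemma A.1 now gives convergence of $\theta(t)$ and the bound $L(t)-L^*\le C/(t-t_M)$. ∎

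**Remark F.1.** Suppose $\Delta$ has rank one, $\|\Delta\|_F\le\varepsilon_0$, $\beta=0$ and $|\theta(0)|\le R^2$. By Step 1, the flow has finite length, so it converges to a critical point. There (17) gives $F^\top E=0$ and $EF^\top=0$. Hence $\operatorname{rank}F+\operatorname{rank}E=1$, and the limiting loss is either $0$ or $\frac12\|\Delta\|_F^2=L(0)$. Almost surely $\nabla_{B_D}L(\theta(0))=-\Delta Z_D(0)^\top\ne0$, so the loss decreases strictly and its limit is zero.
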